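\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}

\begin{document}

\title[The sum and an order statistic]{When the sum and an order statistic are of the same type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n$ be the sum and $X_{k:n}$ the $k$th order statistic of $n$ independent and identically distributed real random variables. Without any regularity assumption, we classify the distributions for which $S_n=CX_{k:n}+b$ in distribution, both when $C>n$ and when $C=n$ and $1<k<n$. In particular, for each odd $n\ge3$, the sample mean and the sample median are identically distributed for an infinite-dimensional family of distributions, which we describe completely in terms of their tails.
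\end{abstract}

\maketitle

\section{Introduction}

Arnold and Villasenor \cite{AV} have recently studied the identity
\begin{equation}\label{eq:AV}
X_1+X_2=\sqrt2\max\{X_1,X_2\}\quad\textup{in distribution},
\end{equation}
which holds for a half-normal sample and, under regularity conditions, for no other. Their conjectured extension to larger samples was refuted by Okamura \cite{Ok}. He considered positive random variables whose density $f$ behaves like a power at the origin and satisfies $-\log f(x)\sim cx^\beta$ at infinity. For a range of $\beta$ containing $(0,1]$, he showed that the sum is never distributed as a multiple of the maximum. Stochastic inequalities between the two sides of \eqref{eq:AV} go back to Dalal and Fortini \cite{DF}.

For other order statistics, the closest results concern the Sukhatme--R\'enyi representation of an order statistic as a weighted sum, and its variants. These identities characterize the exponential distribution within a class of analytic densities \cite{MO,YC,ADMO}. In all of these characterization results, the distributions are assumed to be regular, and at most one type satisfies the identity.

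In this paper we compare the sum with an arbitrary order statistic, and we assume nothing about the distribution. Let $n\ge2$, and let $X_1,\dots,X_n$ be independent real random variables with a common distribution $\mu$. Denote their sum by $S_n$ and their order statistics by $X_{1:n}\le\dots\le X_{n:n}$. Fix $1\le k\le n$ and put $r\coloneqq n-k+1$. We solve the equation
\begin{equation}\label{eq:main}
S_n=CX_{k:n}+b\quad\textup{in distribution}
\end{equation}
under the condition
\begin{equation}\label{eq:range}
C>n,\qquad\text{or}\qquad C=n\ \text{ and }\ 1<k<n.
\end{equation}
This includes the question whether the sample mean and the sample median can have the same distribution. We are not aware of an earlier nondegenerate example for any odd $n\ge3$.

For a positive integer $m<C$, let $\V_m(C)$ be the set of continuous nondecreasing functions $V\not\equiv0$ on $[0,\infty)$ such that
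\[
V(0)=0,\qquad V(x+y)\le V(x)+V(y),\qquad V(Cx)=mV(x).
\]
Let $\overline\V_m(C)$ be this set together with the constant $\infty$. The set $\V_1(C)$ is empty. For $m\ge2$, every member of $\V_m(C)$ lies between two positive multiples of $x^\beta$, where $\beta=\log m/\log C\in(0,1)$. In this case $\V_m(C)$ is an infinite-dimensional convex cone: it contains $x^\beta(1+\epsilon\omega(\log x))$ whenever $\omega$ is smooth with period $\log C$ and $\epsilon$ is small.

The \emph{left and right profiles} of $\mu$ are the following limits for $x>0$, if they exist in $[0,\infty]$:
\begin{equation}\label{eq:profile}
\begin{split}
V_-(x)&\coloneqq\lim_{j\to\infty}-k^{-j}\log P(X_1<-C^jx),\\
V_+(x)&\coloneqq\lim_{j\to\infty}-r^{-j}\log P(X_1>C^jx).
\end{split}
\end{equation}
For $V_+\in\V_r(C)$, the second relation is equivalent to $-\log P(X_1>x)\sim V_+(x)$ as $x\to\infty$.

\begin{Thm}\label{thm:main}
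Assume \eqref{eq:range}. If $\mu$ satisfies \eqref{eq:main} for some $b\in\mathbb R$, then its profiles exist and
\[
(V_-,V_+)\in\overline\V_k(C)\times\overline\V_r(C).
\]
Conversely, every such pair is the pair of profiles of a distribution which satisfies \eqref{eq:main} for some $b$. This distribution is unique up to translation.
\end{Thm}

The pair $(\infty,\infty)$ corresponds to the point masses. If $C>n$, then $b$ can be removed by a translation. If $C=n$, then $b$ is invariant under translations, and the next theorem describes when it vanishes.

\begin{Thm}\label{thm:mean}
Let $1<k<n$ and $C=n$, and consider the equation
\begin{equation}\label{eq:mean}
S_n/n=X_{k:n}\quad\textup{in distribution}.
\end{equation}
(i) Every nondegenerate solution has a continuous and strictly increasing distribution function, and both of its profiles are finite.\\
(ii) For every $(V_-,V_+)\in\V_k(n)\times\V_r(n)$, there is exactly one $\lambda>0$ such that some solution has the profiles $V_-$ and $V_+(\lambda\,\cdot)$. This solution is unique up to translation.\\
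(iii) If $n=2k-1$, so that $X_{k:n}$ is the median, then $\mu\mapsto V_+$ is a bijection from the nondegenerate solutions symmetric about $0$ onto $\V_k(n)$.\\
(iv) A nondegenerate distribution satisfies \eqref{eq:mean} for at most one pair $(n,k)$.
\end{Thm}

For example, exactly one distribution symmetric about $0$ satisfies
\[
\frac{X_1+X_2+X_3}{3}=X_{2:3}\ \textup{ in distribution},\qquad -\log P(X_1>x)\sim x^{\log2/\log3}.
\]
By (i), every nondegenerate solution of \eqref{eq:mean} has moments of all orders, but no exponential moment on either side.

For nonnegative random variables, we obtain a complete answer for every order statistic other than the maximum, with no restriction on $C$.

\begin{Thm}\label{thm:positive}
Let $1\le k<n$. A nondegenerate distribution on $[0,\infty)$ such that $S_n=CX_{k:n}$ in distribution exists if and only if $C>n$. In that case, $\mu\mapsto V_+$ is a bijection from the set of these distributions onto $\V_r(C)$.
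\end{Thm}

We prove these theorems by writing \eqref{eq:main} as a fixed point equation for an order-preserving operator on quantile functions. Monotone operators were used in characterization problems by Kakosyan, Klebanov and Melamed \cite{KKM}. As in \cite{Ok}, the first restriction on a solution comes from comparing the tails of the two sides. The main step is Lemma \ref{lem:max}, a maximum principle for integrated quantile functions, which prevents two solutions with the same profiles from differing only in their tails. Combined with a sliding argument in the spirit of Berestycki and Nirenberg \cite{BN}, it gives uniqueness. It also gives the a priori bound needed for existence.

\section{Proof}

We assume \eqref{eq:range} unless otherwise stated. A \emph{solution} is a distribution satisfying \eqref{eq:main} for some $b$. We write $y^+\coloneqq\max\{y,0\}$, and $K$ denotes a constant which may change from line to line.

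By a \emph{quantile function} we mean a nonincreasing function $Q\colon(0,1)\to\mathbb R$, identified with its right-continuous version. It represents the distribution of $Q(U_1)$, where $U_1,\dots,U_n$ are independent and uniform on $(0,1)$. If $G(x)=G_\mu(x)\coloneqq P(X_1>x)$, then the quantile function of $\mu$ satisfies
\begin{equation}\label{eq:inverse}
Q_\mu(u)>x\iff G(x)>u.
\end{equation}
Let $\phi(u)$ be the probability that at least $r$ of the $U_i$ are at most $u$. Then
\begin{equation}\label{eq:phi}
u^r\le\phi(u)\le\binom nru^r,\qquad \phi'(u)=n\binom{n-1}{r-1}u^{r-1}(1-u)^{n-r}.
\end{equation}
Let $Q^{(n)}$ be the quantile function of $\sum_iQ(U_i)$, and define
\[
TQ(u)\coloneqq C^{-1}Q^{(n)}(\phi(u)).
\]
Equation \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:tail}
\phi(G(x))=P(S_n>Cx+b),\quad x\in\mathbb R,
\end{equation}
and also to $TQ_\mu=Q_\mu+b/C$. The operator $T$ preserves order and almost everywhere convergence, and
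\[
T(\lambda Q+a)=\lambda TQ+(n/C)a,\qquad\lambda\ge0,\ a\in\mathbb R.
\]
The \emph{reflection} $X_i\mapsto-X_i$ replaces $Q(u)$ by $-Q(1-u)$ and $b$ by $-b$. It interchanges $k$ with $r$ and $V_-$ with $V_+$. Thus each assertion about the right tail has a reflected version.

Put $t=t(u)\coloneqq\log(1/u)$. If $r\ge2$, let
\[
\alpha\coloneqq\frac{\log C}{\log r}>1,\qquad w\coloneqq1+t^p,
\]
where $p$ is fixed with $\max\{1,\alpha-1\}<p<\alpha$. If $r=1$, in which case $C>n$, let $w\coloneqq1$.

\medskip

First, we determine the possible tails of a solution.

\begin{Lem}\label{lem:profile}
Every solution has a right profile $V_+\in\overline\V_r(C)$. If $V_+$ is finite, then $-\log G\le V_++c$ on $(0,\infty)$ for some constant $c$.
\end{Lem}

\begin{proof}
If $r=1$ or $G$ vanishes somewhere, then $V_+=\infty$. Otherwise put $L\coloneqq-\log G$. We have
\[
P(S_n>x+y+b)\ge G(x)G(y+b)G(0)^{n-2},
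\]
so \eqref{eq:phi} and \eqref{eq:tail} give
\begin{equation}\label{eq:L}
rL((x+y)/C)\le L(x)+L(y+b)+K.
\end{equation}
Taking $y=0$, we find $c$ such that $L(Cx)-c\ge r(L(x)-c)$. For $x>0$, the sequence $r^{-j}(L(C^jx)-c)$ is therefore nondecreasing and eventually positive. Its limit $V_+(x)\in(0,\infty]$ is nondecreasing in $x$, and satisfies $V_+(Cx)=rV_+(x)$ and $L\le V_++c$.

Hence either $V_+=\infty$, or $V_+$ is finite and $V_+(0+)=0$. In the latter case, \eqref{eq:L} gives $V_+(x+y)\le V_+(x)+V_+(y')$ for $x>0$ and $y'>y>0$. This implies continuity, and then subadditivity.
\end{proof}

In particular, the quantile function $Q$ of a solution is integrable. If $r\ge2$, then $Q=O(t^\alpha)$ as $u\to0$, and $Q=o(t^\alpha)$ when $V_+=\infty$.

\medskip

Second, we establish the maximum principle. We call a function $W\colon[0,\infty)\to[0,\infty)$ \emph{regular} if it is superadditive, satisfies $W(r\tau)=CW(\tau)$, and is Lipschitz on $[1,r]$. For $r=1$, only $W=0$ is regular.

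\begin{Lem}\label{lem:barrier}
There exist $\rho\in(0,1)$ and $u_0\in(0,1/3)$ with the following property. For each regular $W$ there is $K_W\ge0$ such that, for all $s,A\ge0$,
\[
T(sW(t)+Aw)\le sW(t)+(\rho A+sK_W)w\quad\text{on }(0,u_0].
\]
\end{Lem}

\begin{proof}
For $r=1$, take $\rho=n/C$. Let $r\ge2$ and $\Gamma\coloneqq\sum_it(U_i)$. By superadditivity,
\[
\sum_i\bigl(sW(t(U_i))+Aw(U_i)\bigr)\le sW(\Gamma)+A(n+\Gamma^p).
\]
Put $t'\coloneqq t+n\log t$. Since $P(\Gamma>y)\le(1+y)^{n-1}e^{-y}$, we have $P(\Gamma>rt')\le u^r\le\phi(u)$ for small $u$. For these $u$,
\[
T(sW(t)+Aw)\le sW(t')+A(n+r^pt'^p)/C.
\]
The scaling relation gives $W(t')-W(t)=O(t^{\alpha-1}\log t)=O(w)$. Thus any $\rho\in(r^p/C,1)$ will do.
\end{proof}

Write $\I f(u)\coloneqq\int_0^uf(v)\,dv$. For $r\ge2$, we say that $f$ is \emph{negligible at $0$} if $\I|f|(u)=o(ut^\alpha)$ as $u\to0$. For $r=1$, we regard this condition as void. Negligibility at $1$ is defined by reflection.

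\begin{Lem}\label{lem:max}
Let $r\ge2$. There exists $u_1\in(0,1/3)$ with the following property. Let $Q_0\le Q_1$ be integrable quantile functions which are $O(t^\alpha)$ as $u\to0$. If $h\coloneqq Q_1-Q_0$ is negligible at $0$ and $h\le TQ_1-TQ_0$, then
\[
\int_0^{u_1}h\le\frac13\int_0^1h.
\]
\end{Lem}

\begin{proof}
We use two standard facts about integrable random variables $X,Y$ with quantile functions $Q_X,Q_Y$.
\begin{itemize}
\item The inequality $\I Q_X\le\I Q_Y$ on $(0,1]$ is equivalent to the increasing convex order, and this order is preserved under independent sums \cite[Section 4.A]{SS}.
\item For any joint distribution, $\I Q_{X+Y}\le\I Q_X+\I Q_Y$. This follows from $\I Q_X(u)=\inf_x\{ux+E[(X-x)^+]\}$.
\end{itemize}

Let $Z=\epsilon t^\alpha+Aw$ with $\epsilon>0$ and $A\ge0$, and suppose that $\I h\le\I Z$ on $(0,1]$. The two facts give
\[
\I Q_1^{(n)}\le\I(Q_0+Z)^{(n)}\le\I Q_0^{(n)}+\I Z^{(n)}.
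\]
Thus $f\coloneqq Q_1^{(n)}-Q_0^{(n)}-Z^{(n)}$ satisfies $\I f\le0$. A union bound shows that $f=O(t^\alpha)$ as $u\to0$.

By \eqref{eq:phi}, we may decrease $u_0$ so that $\phi$ is convex on $(0,u_0]$. For $u\le u_0$, the function $(\phi^{-1})'$ is nonincreasing on $(0,\phi(u))$, so it is a positive mixture of indicators of intervals $(0,v)$. Hence
\[
\int_0^uf(\phi(v))\,dv=\int_0^{\phi(u)}f(v)(\phi^{-1})'(v)\,dv\le0,
\]
where the integrals converge absolutely. Lemma \ref{lem:barrier} with $W(\tau)=\tau^\alpha$ now yields
\begin{equation}\label{eq:improve}
\I h\le\I(TQ_1-TQ_0)\le\I(TZ)\le\I\bigl(\epsilon t^\alpha+(\rho A+\epsilon K_W)w\bigr)\quad\text{on }(0,u_0].
\end{equation}

For fixed $\epsilon$, let $A\ge0$ be the least number such that $\I h\le\I Z$ on $(0,1]$. It exists because $h$ is integrable and negligible at $0$. On $[u_0,1]$ we have $\I h\le u_0^{-1}\|h\|_1\I w$. Together with \eqref{eq:improve} and the minimality of $A$, this gives
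\[
A\le\max\{\epsilon K_W/(1-\rho),\ u_0^{-1}\|h\|_1\}.
\]
Letting $\epsilon\to0$, we obtain $\I h\le u_0^{-1}\|h\|_1\I w$ on $(0,1]$. It remains to choose $u_1$ with $\I w(u_1)\le u_0/3$.
\end{proof}

We take $u_0$ and $u_1$ so small that the reflected versions of these lemmas also hold.

\begin{Lem}\label{lem:liouville}
Let $Q\le TQ$. If $r\ge2$, assume that $Q^+=o(t^\alpha)$ as $u\to0$. Then $Q\le0$ if $C>n$, and $Q$ is constant if $C=n$.
\end{Lem}

\begin{proof}
The hypotheses pass to $Q^+$. If $C=n$, they also pass to $(Q-a)^+$ for every $a\in\mathbb R$. We may therefore assume that $Q\ge0$. If $r=1$, then $S_n\le nX_{n:n}$ gives $TQ\le(n/C)Q$, and hence $Q=0$.

Let $r\ge2$ and $a\coloneqq Q(u_1)$. Lemma \ref{lem:max} applies to $Q_0=a$ and $Q_1=\max\{Q,a\}$. Here $h=(Q-a)^+$ vanishes on $[u_1,1)$, so $h=0$. Thus $Q\le a$ and $\pi\coloneqq P(Q(U_1)=a)>0$.

If $C>n$, then $a\le(n/C)a$, so $a=0$. If $C=n$, then $TQ\ge a$ on $(0,\pi)$, which implies $\pi^n\ge\phi(\pi)\ge\pi^r$. Since $r<n$, we obtain $\pi=1$.
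\end{proof}

\medskip

Third, we prove uniqueness. For $C=n$, we need some regularity, which the equation itself provides.

\begin{Lem}\label{lem:regular}
Let $C=n$, and let $\mu$ be a nondegenerate solution.\\
(i) If $V_+=\infty$, then $b<0$. If $V_-=\infty$, then $b>0$.\\
(ii) The support of $\mu$ is $\mathbb R$, and $\mu$ has no atoms.
\end{Lem}

\begin{proof}
(i) If $b\ge0$, then $Q_\mu\le TQ_\mu$, so Lemma \ref{lem:liouville} excludes $V_+=\infty$. The other assertion follows by reflection.

(ii) Let $\Sigma$ be the support of $\mu$. The support of $S_n/n$ is $\Sigma'=\Sigma+b/n$. It contains $\Sigma$ and has the same infimum and supremum. These are therefore infinite if $b\ne0$, and they are infinite by (i) if $b=0$. Points of $\Sigma'$ divide each gap of $\Sigma$ into $n$ equal parts. If $b=0$, this excludes gaps. If $b\ne0$, then $\Sigma-b/n\subset\Sigma$ shows that the supremum $\ell$ of the lengths of the gaps is finite. Since $\ell\le\ell/n$, there are again no gaps.

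Let $\mathcal A$ be the set of atoms, and suppose that $m\coloneqq\mu(\mathcal A)>0$. Comparing the total masses of the atoms in \eqref{eq:main}, we obtain $m^n=P(X_{k:n}\in\mathcal A)$. The event on the right occurs when all $X_i$ belong to $\mathcal A$. Since $1<k<n$, it also occurs when $X_1=\dots=X_{n-1}\in\mathcal A$ and $X_n\notin\mathcal A$. Hence $m=1$.

Let $\mathcal G$ be a finitely generated subgroup of $\mathbb R$ containing $b$, and put $\epsilon\coloneqq P(X_1\notin\mathcal G)$. Then
\[
n\epsilon(1-\epsilon)^{n-1}\le P(S_n\notin\mathcal G)\le P(X_{k:n}\notin\mathcal G)\le\epsilon\max\phi'.
\]
We have $\max\phi'<n$ by \eqref{eq:phi}, and $\epsilon$ can be made arbitrarily small. Thus $\epsilon=0$ for some $\mathcal G$. The group $\mathcal H$ generated by the differences of the atoms is then nonzero and free of finite rank. The differences of the atoms of $S_n$ generate $\mathcal H$, while those of $nX_{k:n}+b$ generate $n\mathcal H\ne\mathcal H$. This is a contradiction.
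\end{proof}

\begin{Lem}\label{lem:compare}
Let $\mu$ and $\nu$ be solutions with constants $b_\mu$ and $b_\nu$. Assume that $(Q_\nu-Q_\mu)^+$ is negligible at $0$ and at $1$.\\
(i) If $C>n$ and $b_\mu=b_\nu=0$, then $Q_\nu\le Q_\mu$.\\
(ii) If $C=n$, $b_\mu\le b_\nu$, and both solutions are nondegenerate, then $\nu$ is a translate of $\mu$.
\end{Lem}

\begin{proof}
For $a\ge0$, put $Q_0\coloneqq Q_\mu+a$, $Q_1\coloneqq\max\{Q_\nu,Q_0\}$ and $h\coloneqq Q_1-Q_0$. Since $b_\mu\le b_\nu$ and $n\le C$,
\[
TQ_1-TQ_0\ge(TQ_\nu-TQ_0)^+\ge h.
\]
Suppose that $h$ vanishes on $[u_1,1-u_1]$, and also on $(0,u_1]$ if $r=1$ and on $[1-u_1,1)$ if $k=1$. Lemma \ref{lem:max} and its reflection then give $\|h\|_1\le\frac23\|h\|_1$, so $h=0$.

(i) If $r=1$, then $Q_\mu$ and $Q_\nu$ are bounded near $0$ by Lemma \ref{lem:liouville}. If $k=1$, they are bounded near $1$. The preceding argument therefore applies for large $a$, and $a_*\coloneqq\sup(Q_\nu-Q_\mu)$ is finite. Applying $T$ to $Q_\nu\le Q_\mu+a_*$, we obtain $a_*\le(n/C)a_*$. Hence $a_*\le0$.

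(ii) By Lemma \ref{lem:regular}, the quantile functions and the distribution functions are continuous. Translate $\mu$ so that the maximum of $Q_\nu-Q_\mu$ on $[u_1,1-u_1]$ is zero. This does not affect the hypotheses. Taking $a=0$, we obtain $G_\nu\le G_\mu$, with equality at some point $x_*$.

Suppose that $G_\nu\ne G_\mu$. Since $\mu$ has full support, for every $y$ we have
\[
P_\nu(S_n>y)\le\int G_\nu(y-z)\,\mu^{*(n-1)}(dz)<P_\mu(S_n>y).
\]
By \eqref{eq:tail} and $b_\mu\le b_\nu$, this gives $\phi(G_\nu(x_*))<\phi(G_\mu(x_*))$, which is a contradiction.
\end{proof}

Now let $\mu$ and $\nu$ be solutions with the same profiles. By Proposition \ref{prop:negligible} below and its reflection, $Q_\nu-Q_\mu$ is negligible at $0$ and at $1$. If $C>n$, we translate both solutions so that $b=0$ and apply Lemma \ref{lem:compare} (i) in both directions. If $C=n$ and the profiles are $(\infty,\infty)$, then both solutions are point masses by Lemma \ref{lem:regular} (i). For other profiles, both are nondegenerate, and Lemma \ref{lem:compare} (ii) applies after relabeling. This proves the uniqueness in Theorem \ref{thm:main}.

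\medskip

Fourth, we construct solutions. Let $[y]_a^{a'}$ denote the point of $[a,a']$ nearest to $y$. We use the convention $V(\cdot/0)\coloneqq\infty$.

\begin{Prop}\label{prop:exist}
Let $(V_-,V_+)\in\overline\V_k(C)\times\overline\V_r(C)$ and $0\le s_0\le s_1\le1$. Then there exist $s\in[s_0,s_1]$ and a solution with the profiles $V_-(\cdot/(1-s))$ and $V_+(\cdot/s)$, whose constant $b$ satisfies
\begin{equation}\label{eq:s}
s=[s-b/C]_{s_0}^{s_1}.
\end{equation}
\end{Prop}

\begin{proof}
We solve an equation truncated between two barriers, and then show that the truncation has no effect.

\emph{Step 1: the barriers.} Put $W(\tau)\coloneqq\max\{x\colon V_+(x)\le\tau\}$, and put $W\coloneqq0$ if $V_+=\infty$. Then $W$ is superadditive and $W(r\tau)=CW(\tau)$. For $i\ge1$, the function
\[
W_i(\tau)\coloneqq i\int_1^{1+1/i}W(\lambda\tau)\,d\lambda
\]
is regular, and $W(\tau)\le W_i(\tau)\le W((1+1/i)\tau)$. Let $A_i\coloneqq2K_{W_i}/(1-\rho)$ and $c_0\coloneqq n\log4$. For $s\in[0,1]$ and large $B$, define
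\[
\Lambda_s\coloneqq\inf_{i\ge1}\bigl(sW_i(t)+\max\{B,A_i\}w\bigr),\qquad R_s\coloneqq sW((t-c_0)^+).
\]
Then
\begin{equation}\label{eq:Lambda}
R_s+Bw\le\Lambda_s\le W_1(t)+Bw.
\end{equation}
Define $\widetilde w$, $\widetilde\Lambda_s$ and $\widetilde R_s$ in the same way from $k$ and $V_-$, and put
\[
\overline Q_s(u)\coloneqq\Lambda_s(u)-\widetilde R_{1-s}(1-u),\qquad
\underline Q_s(u)\coloneqq R_s(u)-\widetilde\Lambda_{1-s}(1-u).
\]
These are integrable quantile functions with $\underline Q_s\le\overline Q_s$. At each $u$, they are continuous and nondecreasing in $s$.

Let $\underline Q_s\le Q\le\overline Q_s$. If $r\ge2$, then $w=o(t^\alpha)$, so for every $\tau>0$ all limit points of $C^{-j}Q(e^{-r^j\tau})$ lie in $[sW(\tau-),sW(\tau+)]$. By \eqref{eq:inverse}, the right profile of $Q$ is $V_+(\cdot/s)$. This is trivially true for $r=1$. In the same way, the left profile is $V_-(\cdot/(1-s))$.

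\emph{Step 2: the truncated equation.} By Helly's theorem, the quantile functions between $\underline Q_0$ and $\overline Q_1$ form a compact convex subset $\mathcal K$ of $L^1(0,1)$. Put $d(Q)\coloneqq3\int_{1/3}^{2/3}TQ$. The map
\[
(Q,s)\longmapsto\Bigl([TQ-d(Q)]_{\underline Q_s}^{\overline Q_s},\ [s-d(Q)]_{s_0}^{s_1}\Bigr)
\]
sends $\mathcal K\times[s_0,s_1]$ into itself, and it is continuous by dominated convergence. By Schauder's theorem, it has a fixed point $(Q_B,s_B)$. Put $d_B\coloneqq d(Q_B)$.

By \eqref{eq:Lambda} and Helly's theorem, $Q_B/B$ converges almost everywhere to a quantile function $Q_\infty$ along some sequence $B\to\infty$. With $d\coloneqq d(Q_\infty)=\lim d_B/B$, we have
\[
Q_\infty(u)=[TQ_\infty(u)-d]_{-\widetilde w(1-u)}^{w(u)}.
\]
We claim that $Q_\infty=0$. By reflection, we may assume that $d\ge0$. Then $Q_\infty^+\le T(Q_\infty^+)$ and $Q_\infty^+\le w$, so $Q_\infty^+$ is constant by Lemma \ref{lem:liouville}. This constant is zero, because $TQ_\infty\le d$ on $(2/3,1)$. Hence $Q_\infty\le0$, which forces $d=0$. The reflected argument now applies and gives $Q_\infty\ge0$.

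Along our sequence, we therefore have $d_B=o(B)$. By monotonicity, $Q_B$ and $TQ_B$ are $o(B)$ uniformly on compact subsets of $(0,1)$.

\emph{Step 3: removal of the truncation.} Write $s=s_B$. It suffices to show that for large $B$ in our sequence,
\begin{equation}\label{eq:inactive}
\underline Q_s\le TQ_B-d_B\le\overline Q_s.
\end{equation}
Indeed, $Q_B$ is then a solution with $b=Cd_B$, and \eqref{eq:s} holds.

If $r\ge2$, we decrease $u_0$ so that $4^nu^r\le u$ on $(0,u_0]$, and we do the same for $k$. On $[u_0,1-u_0]$, \eqref{eq:inactive} follows from Step 2 and \eqref{eq:Lambda}. By reflection, it remains to consider $u\in(0,u_0]$.

For each $i$, we have $Q_B\le sW_i(t)+Aw$ with $A=\max\{B,A_i\}$. By Lemma \ref{lem:barrier} and the choice of $A_i$,
\[
TQ_B\le sW_i(t)+Aw-(1-\rho)B/2.
\]
Taking the infimum gives $TQ_B\le\Lambda_s-(1-\rho)B/2$. Since $\widetilde R_{1-s}(1-u)$ is bounded independently of $B$, the upper bound in \eqref{eq:inactive} follows.

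If $r=1$, the lower bound holds because $\underline Q_s\le0\le TQ_B-d_B$ on $(0,u_0]$. Let $r\ge2$ and $u'\coloneqq4^nu^r\le u$. The event $\{U_1\le u',\ U_2,\dots,U_n\le1/2\}$ has probability greater than $\phi(u)$. Hence
\[
C\,TQ_B(u)\ge Q_B(u')+(n-1)Q_B(1/2)\ge R_s(u')-\widetilde\Lambda_{1-s}(1-u)-o(B).
\]
Since $t(u')-c_0\ge r(t(u)-c_0)$, we have $R_s(u')\ge CR_s(u)$. Therefore
\[
TQ_B(u)\ge\underline Q_s(u)+(1-C^{-1})B-o(B)
\]
uniformly on $(0,u_0]$. This proves \eqref{eq:inactive}.
\end{proof}

Apply Proposition \ref{prop:exist} to $V_\pm(\cdot/2)$ with $s_0=s_1=1/2$. This gives a solution with the profiles $V_\pm$. Thus Theorem \ref{thm:main} is proved, apart from Proposition \ref{prop:negligible}.

\begin{proof}[Proof of Theorem \ref{thm:mean}]
(i) This is contained in Lemma \ref{lem:regular}.

(ii) Apply Proposition \ref{prop:exist} with $s_0=0$ and $s_1=1$. The solution is nondegenerate, since at least one profile is finite. If $s=0$, then $b<0$ by Lemma \ref{lem:regular} (i), which contradicts \eqref{eq:s}. Similarly, $s\ne1$. Hence $0<s<1$, and \eqref{eq:s} gives $b=0$. Dividing the random variables by $1-s$, we obtain the required solution with $\lambda=(1-s)/s$. It is unique up to translation by Theorem \ref{thm:main}.

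Suppose that solutions $\mu$ and $\nu$ of \eqref{eq:mean} correspond to $\lambda<\lambda'$. The solutions $Q_\nu$ and $(\lambda/\lambda')Q_\mu$ have the same right profile, and $Q_\mu>0$ near $0$. By Proposition \ref{prop:negligible}, $(Q_\nu-Q_\mu)^+$ is negligible at $0$. It is negligible at $1$ because the left profiles agree. By Lemma \ref{lem:compare} (ii), $\nu$ is a translate of $\mu$. Thus $V_+(\lambda\,\cdot)=V_+(\lambda'\,\cdot)$, which is impossible.

(iii) Let $\mu$ be a solution of \eqref{eq:main} with the profiles $(V,V)$. Since $k=r$, its reflection is a solution with the same profiles and with the constant $-b$. By Theorem \ref{thm:main}, the reflection is a translate of $\mu$. Hence $b=0$, and exactly one translate of $\mu$ is symmetric about $0$. Conversely, a nondegenerate symmetric solution has equal profiles, which are finite by (i).

(iv) By (i), the tails determine $\beta_-\coloneqq\log k/\log n$ and $\beta_+\coloneqq\log r/\log n$. The strictly concave function $x^{\beta_-}+x^{\beta_+}-x-1$ vanishes at $1$ and at $n$. Therefore $\beta_-$ and $\beta_+$ determine $n$, and then $k$.
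\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Let $C>n$. By the reflection of Lemma \ref{lem:liouville}, a solution with $b=0$ is supported on $[0,\infty)$ if and only if $V_-=\infty$. The bijection now follows from Theorem \ref{thm:main}.

Suppose that there is a nondegenerate nonnegative solution with $C\le n$. Clearly $C>0$. If $k=1$, then $S_n\ge nX_{1:n}\ge CX_{1:n}$. Equality in distribution forces $X_1=\dots=X_n$ almost surely, which is a contradiction. If $1<k<n$, let $Q\le0$ be the quantile function of $-X_1$. Let $T$ be the operator with the constant $n$ and with $k$ and $r$ interchanged. Then $TQ=(C/n)Q\ge Q$, so $Q$ is constant by Lemma \ref{lem:liouville}. This is again a contradiction.
\end{proof}

It remains to compare two solutions with the same right profile. The rest of the proof uses only Lemma \ref{lem:profile} and \eqref{eq:inverse}--\eqref{eq:tail}. The difficulty is that a profile may be constant on intervals, where \eqref{eq:profile} does not locate the quantiles.

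Let $V\in\V_r(C)$. A \emph{flat} of $V$ is a level set $I=[a_I,a_I']=V^{-1}(v_I)$ with $a_I<a_I'$. For a solution with the right profile $V$, define the nonincreasing functions
\[
g_{I,j}(x)\coloneqq\exp(r^jv_I)\,G(C^jx).
\]
By Lemma \ref{lem:profile}, as $j\to\infty$,
\begin{equation}\label{eq:g}
e^{-c}\le g_{I,j}\le\exp(o(r^j))\ \text{ on }I,\qquad g_{I,j}(x)\to0\ \text{ for }x>a_I'.
\end{equation}

\begin{Lem}\label{lem:flat}
Let $\mu$ and $\nu$ be solutions with the same finite right profile $V$, and let $I$ be a flat of $V$. For all but countably many $x\in I$, the sequences $g_{I,j}(x)$ for $\mu$ and for $\nu$ converge to the same limit in $(0,\infty)$.
\end{Lem}

\begin{proof}
Fix $\ell>0$. It suffices to prove the assertion on $(a_I+\ell,a_I')$ for each flat $I$ longer than $\ell$. Only finitely many such flats lie to the left of a given point, so we can use induction from left to right. Fix $I$, and write $v=v_I$ and $g_j=g_{I,j}$. Take any $x_1\in(a_I+\ell,a_I')$ and put $\ell_1\coloneqq x_1-a_I$. We prove the assertion on $(x_1,a_I')$.

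\emph{Step 1: a recursion.} Consider the compact set
\[
\mathcal O\coloneqq\Bigl\{y\in[0,\infty)^n\colon\sum_iy_i\ge x_1,\ \sum_iV(y_i)\le v\Bigr\}.
\]
Let $y\in\mathcal O$, and replace one coordinate $y_i$ by $(y_i-\ell_1)^+$. The sum of the coordinates remains at least $a_I$, so by subadditivity the sum of their $V$-values remains at least $v$. Hence $\sum_iV(y_i)=v$ and $V((y_i-\ell_1)^+)=V(y_i)$ for every $i$.

Let $\mathcal J$ be the finite set of flats $J$ of length at least $\ell_1$ with $v_J\le v$. We have shown that each $y_i$ is either zero or belongs to $[a_J+\ell_1,a_J']$ for some $J\in\mathcal J$.

Choose $\ell'\in(\ell,\ell_1)$ such that the induction hypothesis holds at $a_J+\ell'$ for all $J\in\mathcal J\setminus\{I\}$. For small $\delta>0$, the intervals
\[
N_0\coloneqq(-\infty,\delta],\qquad N_J\coloneqq(a_J+\ell',a_J'+\delta]\quad(J\in\mathcal J)
\]
are disjoint. Put $v_0\coloneqq0$. Let $N$ be the union of the boxes $\prod_iN_{J_i}$ with $J_i\in\mathcal J\cup\{0\}$ and $\sum_iv_{J_i}=v$. It is a neighborhood of $\mathcal O$, and $y\in N$ if and only if $(y_i^+)_i\in N$.

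By compactness, there is $\eta>0$ such that $\sum_iV(y_i)\ge v+\eta$ whenever $y\in[0,\infty)^n\setminus N$ and $\sum_iy_i\ge x_1-\eta$. Rounding coordinates down to a suitable finite grid, we cover these points by finitely many orthants $\{y\ge z\}$ with $z\in[0,\infty)^n$ and $\sum_iV(z_i)\ge v+\eta/2$. Put $Y\coloneqq C^{-j}(X_1,\dots,X_n)$, and apply this covering to $(Y_i^+)_i$. By independence and \eqref{eq:profile},
\[
P(Y\notin N,\ S_n-b>C^jx_1)=o(\exp(-r^jv)).
\]
We now use \eqref{eq:tail} at $C^{j-1}x$. Uniformly for $x\in[x_1,a_I']$,
\begin{equation}\label{eq:recursion}
\left(\binom nr+o(1)\right)g_{j-1}(x)^r=nF_j(x)+H_j(x)+o(1).
\end{equation}
Here
\[
F_j(x)\coloneqq\exp(r^jv)\,P\bigl(Y\in N_I\times N_0^{n-1},\ S_n-b>C^jx\bigr),
\]
and $H_j(x)$ is the corresponding contribution of the boxes with no factor $N_I$.

Consider the measures $\exp(r^jv_J)P(Y_1\in\cdot\cap N_J)$. For $J=0$, they converge weakly to the unit mass at $0$. For $J\in\mathcal J\setminus\{I\}$, the induction hypothesis and \eqref{eq:g} show that they converge weakly to a finite measure, which is the same for $\mu$ and $\nu$. Taking convolutions, we see that the $H_j$ are uniformly bounded. Outside a countable set, they converge to a function $H\ge0$ which is the same for $\mu$ and $\nu$.

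Put $Z\coloneqq X_2+\dots+X_n-b$. For each $\epsilon>0$,
\begin{equation}\label{eq:F}
(1-o(1))\bigl(g_j(x+\epsilon)-o(1)\bigr)\le F_j(x)\le E\bigl[g_j(\max\{x-C^{-j}Z,a_I\})\bigr].
\end{equation}

\emph{Step 2: boundedness.} Let $\beta\coloneqq1/\alpha$, so that $C^\beta=r$. Choose $\kappa>0$ such that $E[\exp(\kappa(Z^+)^\beta)]<\infty$. For $x_0\in(x_1,a_I')$, put
\[
\psi(x)\coloneqq\kappa((x_0-x)^+)^\beta,\qquad D_j\coloneqq\max\Bigl\{1,\ \sup_{x\ge a_I}g_j(x)e^{-r^j\psi(x)}\Bigr\}.
\]
Since $r^j\psi(x-C^{-j}Z)\le r^j\psi(x)+\kappa(Z^+)^\beta$, \eqref{eq:F} gives $F_j(x)\le KD_je^{r^j\psi(x)}$. By \eqref{eq:recursion}, for large $j$ and $x\in[x_1,x_0]$,
\[
\bigl(g_{j-1}(x)e^{-r^{j-1}\psi(x)}\bigr)^r\le KD_j.
\]
This extends to $x>x_0$ by monotonicity. It extends to $x\in[a_I,x_1]$ by \eqref{eq:g} and $\psi(x_1)>0$. Hence $D_{j-1}^r\le KD_j$ for large $j$. Since $\log D_j=o(r^j)$, iteration gives $D_j\le K^{1/(r-1)}$ for large $j$. Thus $g_j(x_0)$ is bounded.

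\emph{Step 3: convergence.} The functions $\overline g\coloneqq\limsup_jg_j$ and $\underline g\coloneqq\liminf_jg_j$ are finite, positive and nonincreasing on $(x_1,a_I')$. By \eqref{eq:g}, $g_j(a_I)P(Z>\epsilon C^j)\to0$ for every $\epsilon>0$. Therefore \eqref{eq:F} gives, for small $\epsilon$,
\[
\underline g(x+\epsilon)\le\liminf_jF_j(x)\le\limsup_jF_j(x)\le\overline g(x-\epsilon).
\]
By \eqref{eq:recursion}, outside a countable set,
\[
\binom nr\overline g^{\,r}\le n\overline g+H,\qquad\binom nr\underline g^{\,r}\ge n\underline g+H.
\]
The equation $\binom nr\gamma^r=n\gamma+H(x)$ has exactly one positive root $\gamma$. The two inequalities give $\overline g(x)\le\gamma\le\underline g(x)$. Hence $g_j(x)\to\gamma$, and $\gamma$ is the same for $\mu$ and $\nu$.
\end{proof}

\begin{Prop}\label{prop:negligible}
If two solutions $\mu$ and $\nu$ have the same right profile $V$, then $Q_\mu-Q_\nu$ is negligible at $0$.
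\end{Prop}

\begin{proof}
We may assume that $r\ge2$. If $V=\infty$, both quantile functions are $o(t^\alpha)$. Let $V$ be finite, and take any sequence $u_m\to0$. Passing to a subsequence, we may assume that $r^{-j_m}t(u_m)\to\tau\in[1,r]$ for some integers $j_m\to\infty$. For $z\in(0,1)$, put
\[
q_{\mu,m}(z)\coloneqq C^{-j_m}Q_\mu(u_mz),\qquad q_{\nu,m}(z)\coloneqq C^{-j_m}Q_\nu(u_mz).
\]
These functions are bounded in absolute value by $K(1+t(z))^\alpha$. By dominated convergence, it suffices to show that their difference tends to zero almost everywhere along a further subsequence.

By \eqref{eq:profile} and \eqref{eq:inverse}, all limit points of $q_{\mu,m}(z)$ and $q_{\nu,m}(z)$ lie in $I\coloneqq V^{-1}(\tau)$. If $I$ is a single point, we are done. Otherwise $I$ is a flat, and we may assume that $\theta_m\coloneqq u_m\exp(r^{j_m}\tau)$ converges to some $\theta\in[0,\infty]$.

By Lemma \ref{lem:flat}, there is a countable dense set $\mathcal D\subset I$ on which $g_{I,j}$ has the same limit $g\in(0,\infty)$ for both solutions. For all but countably many $z$, we have $g(x)\ne\theta z$ for every $x\in\mathcal D$. Fix such a $z$. By \eqref{eq:inverse},
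\[
q_{\mu,m}(z)>x\iff g_{I,j_m}(x)>\theta_mz,
\]
and the same holds for $\nu$. Hence, for each $x\in\mathcal D$, the numbers $q_{\mu,m}(z)$ and $q_{\nu,m}(z)$ eventually lie on the same side of $x$. Their difference therefore tends to zero.
\end{proof}

\begin{Rem}
Flats do occur. The Cantor function is subadditive \cite{Do}, so its extension by $V(3x)=2V(x)$ belongs to $\V_2(3)$. By Theorem \ref{thm:mean} (iii), it is the profile of a symmetric distribution for which the mean and the median of three observations are identically distributed.
\end{Rem}

\begin{Rem}
Theorem \ref{thm:main} does not cover $C<n$, or $C=n$ with $k\in\{1,n\}$. In the latter case we can prove existence, although we do not classify the solutions.

For $k=1$ and $C>n$, take a nondegenerate solution. After an increasing affine transformation, $E[X_1]=0$ and $E[X_{1:n}]=-1$. Then $b=C$, and
\[
E[|X_1|]\le E[|X_1-X_2|]=-2E[\min\{X_1,X_2\}]\le2.
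\]
These distributions are tight as $C\downarrow n$. Every limit point satisfies $S_n/n=X_{1:n}+1$ in distribution, and hence is nondegenerate. By reflection, for every $n\ge2$ there is a nondegenerate distribution such that
\[
\frac{X_1+\dots+X_n}{n}=\max\{X_1,\dots,X_n\}-1\quad\textup{in distribution}.
\]
\end{Rem}

\end{document}
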